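# Boosting at the Cost of a Single Training Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting a weak learner with advantage $\gamma$ and VC-dimension $d$ takes about $\gamma^{-2}$ training runs, each on about $d\gamma^{-2}$ examples, and these runs cannot be parallelized efficiently. We ask how much the training set has to change between runs. Our main result is a boosting algorithm that changes only $\tilde O(d\gamma^{-2})$ example weights in its entire execution, which up to logarithmic factors is the cost of loading one training set. We prove that this is optimal, even with $\exp(\Omega(d))$ machines. We also show that the optimal cost rises to $\tilde\Theta(d\gamma^{-3})$ if either weights or deletions are unavailable.

## 1 Introduction

Boosting algorithms such as AdaBoost [8] build an accurate classifier by training a base learner many times on different weightings of one data set. Each weighting depends on the classifiers trained before it, so the training time of the base learner is multiplied by the number of iterations. Karbasi and Larsen [14] showed that removing this overhead by parallelization takes exponentially many machines. Later work [6, 16] extended the conclusion to even modest speed-ups.

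These results charge every call to the base learner as a full training run. Yet consecutive weightings are similar, and some base learners can update their state cheaply when one example is added, removed or reweighted. For instance, the best decision stump over $r$ features and $m$ examples can be maintained in $O(r\ln m)$ time per change, using one search tree per feature. For such a learner, the relevant cost is the total number of changes to its training set. How many changes does boosting need?

We show that, up to logarithmic factors, all the iterations together need no more changes than the first one.

**Weak to Strong Learning.** Let $c:\mathcal X\to\{-1,1\}$ be an unknown concept, let $\mathcal D$ be a distribution over $\mathcal X$, and let $S\sim\mathcal D^m$ be a training set with known labels $c(S)$. We write $\mathcal L_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. A multiset $T$ over $S$ gives each example an integer weight $T(x)\ge0$. We let $T(Z)=\sum_{x\in Z}T(x)$ and write $|T|$ for the total weight. For $0<\gamma\le1/2$, a hypothesis $h$ is *valid* for $T$ if

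$$\sum_x T(x)c(x)h(x)\ \ge\ 2\gamma|T|,$$

that is, if its weighted error is at most $1/2-\gamma$. As in [14], a $\gamma$-weak learner $\mathcal W$ is a black box that returns a valid hypothesis for every query $T$. Every hypothesis is valid for the empty multiset. The replies come from an unknown set $\mathcal H$ of VC-dimension at most $d$, and may otherwise be adversarial. A weak-to-strong learner uses $S$, $c(S)$ and queries to $\mathcal W$ to produce a hypothesis with small error under $\mathcal D$.

**Incremental Weak to Strong Learning.** An *edit* changes $T(x)$ for a single example $x$. Its *size* is the absolute value of the change, and it is an *insertion* if the change is positive.

A weak-to-strong learner has *edit complexity* $(p,t)$ if it runs for at most $p$ steps on $t$ machines as follows. Each machine holds a multiset, initially empty. In one step, each machine may do any of the following, in this order:

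1. Empty its multiset, or replace it by a copy of one held by any machine after the previous step.
2. Apply one edit.
3. Query $\mathcal W$ with its multiset.

The choices in a step may depend on $S$, $c(S)$, random bits, and the hypotheses returned in earlier steps. Following [14], we do not charge for evaluating hypotheses or for other computation outside the weak learner.

The sampled version of AdaBoost in [7, 14] draws about $d\gamma^{-2}$ fresh examples in each of $O(\gamma^{-2}\ln m)$ iterations. It thus takes $\tilde O(d\gamma^{-4})$ steps, where $\tilde O$ hides factors polynomial in $\ln m$, $\ln(1/\gamma)$ and $\ln(1/\delta)$ for failure probability $\delta$. Our main result saves a factor $\gamma^{-2}$.

**Theorem 1.** *There is a weak-to-strong learner with edit complexity $(p,1)$ for*

$$p=O\Big(\big(d\gamma^{-2}\ln(1/\gamma)\ln m+\ln(1/\delta)\big)\ln^2(1/\gamma)\ln m\Big)$$

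*such that the following holds for every $S$ of size $m\ge2$ and every $\gamma$-weak learner using a hypothesis set of VC-dimension at most $d$. The algorithm makes $O(\gamma^{-2}\ln(1/\gamma)\ln m)$ queries, and its edits have size $O(\gamma^{-1}\ln(1/\gamma))$. With probability at least $1-\delta$, the average $g$ of the returned hypotheses satisfies $c(x)g(x)\ge\gamma$ for all $x\in S$. In particular, if $S\sim\mathcal D^m$ and $m\ge2d$, then with probability at least $1-2\delta$,*

$$\mathcal L_{\mathcal D}(\operatorname{sign}(g))=O\left(\frac{d\ln(m)\ln(m/d)+\ln(1/\delta)}{\gamma^2m}\right).\tag{1}$$

The output is an ordinary majority vote, with the same guarantee (1) as the algorithms in [6, 14]. On average, two consecutive queries differ in only $\tilde O(d)$ examples. The weak learner sees which examples are kept and is free to overfit to them.

**Lower Bounds.** Our algorithm uses large edits and deletions, but only one machine. The next theorem shows that the first two are both necessary and that more machines would not help.

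**Theorem 2.** *There is a universal constant $a>0$ such that the following holds for all $m\ge1$, $d\ge1/a$, $0<\gamma<a$ and $e^{-ad}\le\varepsilon\le a$. Let $\mathcal A$ have edit complexity $(p,t)$ with $pt\le e^{ad}$. Suppose that, given $m$ samples, $\mathcal A$ has expected error at most $\varepsilon$ for every distribution, concept and $\gamma$-weak learner using a hypothesis set of VC-dimension at most $d$. Then:*

1. *$p=\Omega(d\gamma^{-2}\ln(1/\varepsilon))$.*
2. *If all edits are insertions, then $p=\Omega(d\gamma^{-3}\ln(1/\varepsilon))$.*
3. *If all edits have size at most $B$, then $p=\Omega(d\gamma^{-3}B^{-1}\ln(1/\varepsilon))$.*

Here $\mathcal A$ may be randomized and may combine hypotheses in any way. Part 2 is matched by a simple algorithm, which we give in the appendix.

**Theorem 3.** *There is a weak-to-strong learner with edit complexity $(\tilde O(d\gamma^{-3}),1)$ whose edits are all insertions of size one. With probability at least $1-\delta$, it outputs an average $g$ of weak hypotheses with $c(x)g(x)\ge\gamma/4$ for all $x\in S$.*

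Part 3 is matched by splitting each edit in Theorem 1 into edits of size at most $B$. Suppose that $m$ is polynomial in $d/\gamma$, that $d$ exceeds a large constant times $\ln(1/\gamma)$, and that $1\le t\le e^{ad/2}$. Then the optimal number of steps for reaching a small constant error is as follows.

| Permitted edits | Optimal number of steps |
|---|---|
| All | $\tilde\Theta(d\gamma^{-2})$ |
| Size at most $B$ | $\tilde\Theta(d\gamma^{-2}+d\gamma^{-3}/B)$ |
| Insertions of any size | $\tilde\Theta(d\gamma^{-3})$ |

Our upper bounds save training time only for weak learners that support cheap updates and queries. They do not reduce the number of sequential calls, and so are consistent with [6, 14, 16].

**Previous Work.** The study of parallel boosting began with Long and Servedio [15]. Karbasi and Larsen [14] introduced the model that we refine, and proved their lower bound using a chain of random nested sets. Lyu, Wu and Yang [16] replaced the nested sets by biased coins, which raised the bound from $\gamma^{-1}$ to $\gamma^{-2}$ rounds. Da Cunha, Høgsgaard and Larsen [6] then essentially settled the tradeoff between rounds and calls. Our hard instances are adapted from [14, 16]. For edits, both constructions are needed: coins give the tight bound for small edits, and nested sets give the tight bound for insertions.

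We are not aware of earlier work on the edit complexity of boosting, but reusing examples is an established idea. Alafate and Freund [1] keep a weighted subsample in memory over many iterations. Ghai and Singh [10] reuse relabeled examples in agnostic boosting, and reduce the dependence of the number of fresh samples on $\gamma$ from $\gamma^{-4}$ to $\gamma^{-3}$. Lazy online algorithms [9, 13] change a sampled action with probability proportional to the learning rate. Theorem 3 is in the spirit of these methods. By Theorem 2, no method that replaces equally weighted examples one at a time can improve on it by more than logarithmic factors.

Online boosting [2] and sublinear algorithms for games and classification [5, 12] do feed a learner one example at a time. They need that learner to have an online mistake or regret bound, which a black-box weak learner does not provide.

Our algorithm borrows two ideas. Sampling small corrections at a lower rate than large ones is the principle of multilevel Monte Carlo [11] and of variance reduction for games [4]. Cutting a path at the times when it has moved by $2^j$, and betting on its quadratic variation, is familiar from game-theoretic probability [18]. What is new is a nonnegative weighting rule that boosts while also controlling the variation at every scale, so that it bounds its own number of edits.

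## 2 Incremental Boosting

In this section we prove Theorem 1. We discard duplicates from $S$, so that $|S|\le m$. For the hypothesis $h_i$ returned on a query $T_i$, define

$$v_i(x)=\frac{c(x)h_i(x)-2\gamma}{2}\in[-1,1].$$

Validity of $h_i$ says precisely that

$$\sum_xT_i(x)v_i(x)\ge0.\tag{2}$$

**Intuition.** AdaBoost weights an example by an exponential function of the walk $v_1(x)+v_2(x)+\cdots$. We instead write the weight as a sum of about $\lg(1/\gamma)$ nonnegative digits. The $j$'th digit has magnitude about $2^j$, and it changes only when the walk has moved by about $2^j$. Each digit is represented in $T$ by its own random sample. Small digits can tolerate a large relative error, so we sample the $j$'th digit at a rate proportional to $4^j$. A random walk needs about $4^j$ iterations to move by $2^j$. If the walks were random, all digits would therefore cost about the same number of edits.

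The walks are chosen by the weak learner, which may make them oscillate quickly at some scale. To counter this, we exaggerate the small digits slightly. The weights then bet against recent movement at every scale, and a weak learner that causes too much movement cannot maintain (2).

**Algorithm.** Let $L$ be the smallest positive integer with $2^L\ge24L/\gamma$. Then $L=O(\ln(1/\gamma))$ and $2^L=O(L/\gamma)$. Set

$$\eta=2^{-L-5},\qquad M=2^{2L+7},\qquad \nu=\frac{2L}{M},\qquad n=\Big\lfloor\frac1{4\nu}\Big\rfloor=O(L\gamma^{-2}),$$

$$K=\lceil\ln m\rceil,\qquad \Lambda=dn\ln(m+1)+\ln(K/\delta),\qquad \kappa=\frac{288L\Lambda}{M}.$$

The algorithm runs for $K$ epochs of $n$ iterations each. An epoch starts with a probability distribution $\varphi_0$ over $S$, and we number its iterations $1,\dots,n$. Let

$$\varphi_i(x)=\varphi_0(x)\exp\Big(-\eta\sum_{r\le i}v_r(x)-\nu i\Big).$$

For each example $x$ and each level $j=0,\dots,L$, we partition the iterations into intervals called *blocks*. A block $J$ is understood to carry its example and its level, and we write $\Delta(J)=\sum_{i\in J}v_i(x)$.

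* The blocks of level 0 are the single iterations.
* A block of level $j\ge1$ consists of consecutive blocks of level $j-1$, called its children. It ends with the first child after which its sum has absolute value at least $2^j$, or at iteration $n$ if there is no such child.

For a block $J$ of level $j<L$, let $s(J)$ be the sum of $\Delta$ over the earlier children of its parent. We have

$$|\Delta(J)|<2^{j+1}\quad(j\le L),\qquad |s(J)|<2^{j+1}\quad(j<L).\tag{3}$$

The second bound holds because the parent did not end before $J$. The first follows by induction on $j$, since the last child and the sum of the other children are each below $2^j$ in absolute value.

The *stake* of a block of level $j$ is

$$q(J)=\begin{cases}(L-j)\big(2^{j+1}-s(J)\big)&\text{if }j<L,\\ 2L+4&\text{if }j=L.\end{cases}$$

It is positive by (3). Finally, let $\omega(J)=\varphi_{i-1}(x)$, where $i$ is the first iteration of the level-$L$ block of $x$ that contains $J$. Both $q(J)$ and $\omega(J)$ are known when $J$ starts.

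> **Algorithm 1: Incremental Boosting**
>
> 1. Let $T$ be empty and let $\varphi_0$ be uniform over $S$.
> 2. Repeat for $K$ epochs:
>    * For $i=1,\dots,n$:
>      * For every $x\in S$, every level $j$ and every level-$j$ block $J$ of $x$ that starts at $i$, draw $\xi_J\sim\mathrm{Poisson}\big(\kappa2^j\omega(J)q(J)\big)$. Apply $\xi_J$ edits, each adding $2^{L-j}$ to $T(x)$.
>      * Query $\mathcal W$ with $T$ to obtain $h_i$.
>      * For every block $J$ that ends at $i$, undo its $\xi_J$ edits.
>    * Let $\varphi_0$ for the next epoch be $\varphi_n/\sum_x\varphi_n(x)$.
> 3. Return the average $g$ of all $Kn$ hypotheses.

**Analysis.** Fix an epoch and its distribution $\varphi_0$. Writing $j(J)$ for the level of $J$ and summing over all blocks of all examples, define

$$G=\sum_J\omega(J)q(J)\Delta(J),\qquad Q=\sum_J\omega(J)q(J)2^{j(J)},\qquad \Phi=\sum_x\varphi_n(x).$$

Here $G$ is the weak learner's total gain against the unsampled weights, $\kappa Q$ is the sum of the Poisson rates, and $\Phi$ measures the progress of boosting. Our first lemma relates the three and involves no randomness. The second transfers it to the sampled multisets.

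**Lemma 1.** *For any functions $v_1,\dots,v_n:S\to[-1,1]$,*

$$G+\frac{Q}{16L}\le M\Big(1-\frac\Phi2\Big).$$

**Lemma 2.** *Conditioned on the previous epochs, it holds with probability at least $1-\delta/K$ that $\Phi\le4$ and that the epoch makes $O(L^2\Lambda)$ edits.*

We first derive the cost and margin claims of Theorem 1. With probability at least $1-\delta$, the conclusion of Lemma 2 holds in all epochs. The number of edits and queries is then $O(K(L^2\Lambda+n))$, which is the stated bound on $p$. We abort if this bound is exceeded. Every edit has size at most $2^L$.

In each epoch, $\sum_x\varphi_0(x)\exp(-\eta\sum_iv_i(x))=e^{\nu n}\Phi\le4e^{1/4}\le e^2$. Let $\bar v(x)$ be the average of $v_i(x)$ over all $Kn$ iterations. The final distribution gives $x$ mass at least $m^{-1}\exp(-\eta Kn\bar v(x)-2K)$, and this is at most 1. Since $n\ge1/(8\nu)$, we have $\eta n\ge2^L/(4L)$, and hence

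$$\bar v(x)\ge-\frac3{\eta n}\ge-\frac{12L}{2^L}\ge-\frac\gamma2.$$

Thus $c(x)g(x)=2\gamma+2\bar v(x)\ge\gamma$. It remains to prove the two lemmas.

*Proof of Lemma 1.* Fix an example $x$ and one of its level-$L$ blocks $I$. Let $\tau$ be the number of iterations in $I$, and let $\Delta=\Delta(I)$. Let $V_j$ be the sum of $\Delta(J)^2$ over the level-$j$ blocks of $x$ inside $I$, and let $V=V_1+\dots+V_L$. Note that $V_0\le\tau$ and $\Delta^2=V_L\le V$.

We begin with the gain. If a block $P$ has children $J_1,J_2,\dots$, then expanding the square gives

$$\Delta(P)^2=\sum_r\Delta(J_r)^2+2\sum_rs(J_r)\Delta(J_r).$$

So for $j<L$, the sum of $q(J)\Delta(J)$ over the level-$j$ blocks inside $I$ is

$$(L-j)\Big(2^{j+1}\Delta-\frac{V_{j+1}-V_j}2\Big).$$

We have $\sum_{j<L}(L-j)2^{j+1}=2^{L+2}-2L-4$ and $\sum_{j<L}(L-j)(V_{j+1}-V_j)=V-LV_0$. Summing over all levels, including $I$ itself, gives

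$$\sum_{J\text{ in }I}q(J)\Delta(J)=2^{L+2}\Delta-\frac{V-LV_0}2\le2^{L+2}\Delta-\frac V2+\frac{L\tau}2.\tag{4}$$

Next we consider the potential. During $I$, it changes from $\omega(I)$ to $\omega(I)e^{-z}$, where $z=\eta\Delta+\nu\tau$. By (3) and $\nu\tau\le1/4$, we have $|z|\le5/16$. Therefore

$$e^{-z}-1\le-z+z^2\le-z+2\eta^2\Delta^2+2\nu^2\tau^2.$$

Using $M\eta=2^{L+2}$, $M\eta^2=1/8$ and $M\nu=2L$, we get

$$M(e^{-z}-1)\le-2^{L+2}\Delta-L\tau+\frac V4.\tag{5}$$

The right-hand sides of (4) and (5) sum to at most $-(V+\tau)/4$. Let $E$ be the sum of $\omega(I)(V+\tau)$ over all level-$L$ blocks $I$ of all examples, each with its own $V$ and $\tau$. Multiply (4) and (5) by $\omega(I)$ and sum over these blocks. The potentials telescope, so

$$G+M(\Phi-1)\le-E/4.\tag{6}$$

Finally we bound $Q$. By (3), a block of level $j<L$ has $q(J)2^j\le(L-j)4^{j+1}$. A block of level $L$ has $q(J)2^L\le4^{L+1}$. There are three kinds of blocks.

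* A block of level 0 has $q(J)\le4L$.
* A block of level $j\ge1$ with $|\Delta(J)|\ge2^j$ has $q(J)2^j\le4L\Delta(J)^2$.
* Every other block ends at iteration $n$, so each example has at most one of them per level.

The first two kinds contribute at most $4LE$ to $Q$. For a fixed $x$, the values $q(J)2^j$ of the third kind sum to at most $4^{L+1}(1+\sum_{r\ge1}r4^{-r})\le M/16$. These blocks lie in the last level-$L$ block of $x$, so they have $\omega(J)\le e^{5/16}\varphi_n(x)\le2\varphi_n(x)$. Hence $Q\le4LE+M\Phi/8$. Together with (6), this gives

$$G+\frac Q{16L}\le M-M\Phi+\frac{M\Phi}{128L}\le M\Big(1-\frac\Phi2\Big).\qquad\square$$

The difficulty in Lemma 2 is that the hypotheses, and hence the blocks, depend on the samples. We handle this with a union bound over entire sequences of replies. This is affordable because we only need to control the sampling error summed over the epoch.

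*Proof of Lemma 2.* For every example $x$, level $j$ and iteration $i$, let $U_{x,j,i}$ be an independent uniform variable in $(0,1)$. We may assume that, for a level-$j$ block $J$ of $x$ starting at $i$, the algorithm obtains $\xi_J$ by applying the appropriate Poisson quantile function to $U_{x,j,i}$.

Fix any sequence $(h_1,\dots,h_n)\in\mathcal H^n$, whether or not $\mathcal W$ would return it. The sequence determines the blocks, their rates, and the numbers $G$, $Q$ and $\Phi$. The rule above then defines variables $\xi_J$ for this sequence. They are independent and Poisson distributed, since distinct blocks use distinct $U_{x,j,i}$. Define

$$Y=\sum_J\xi_Jy_J,\qquad\text{where}\qquad y_J=2^{-j(J)}\Delta(J)+\frac1{32L}.$$

By (3), $|y_J|\le3$. For $\theta=1/(288L)$, it follows that

$$e^{\theta y_J}-1\le\theta y_J+9\theta^2=\theta\Big(2^{-j(J)}\Delta(J)+\frac1{16L}\Big).$$

A Poisson variable $\xi$ with mean $\mu$ has $\mathbb E[e^{u\xi}]=\exp(\mu(e^u-1))$. Using Lemma 1 and $\theta\kappa M=\Lambda$, we obtain

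$$\ln\mathbb E[e^{\theta Y}]\le\theta\kappa\Big(G+\frac Q{16L}\Big)\le\Lambda\Big(1-\frac\Phi2\Big).$$

By Markov's inequality, it holds except with probability $e^{-\Lambda}$ that

$$\theta Y\le\Lambda\Big(2-\frac\Phi2\Big).\tag{7}$$

This event depends on the sequence only through its restriction to $S$. By the Sauer–Shelah lemma, there are at most $(m+1)^{dn}$ restrictions. So with probability at least $1-\delta/K$, inequality (7) holds for all sequences, including the one that $\mathcal W$ actually returns.

For that sequence, a block $J$ of $x$ contributes $\xi_J2^{L-j(J)}$ to $T_i(x)$ exactly when $i\in J$. By (2),

$$\sum_J\xi_J2^{-j(J)}\Delta(J)=2^{-L}\sum_{i=1}^n\sum_xT_i(x)v_i(x)\ge0.$$

Thus $Y\ge\sum_J\xi_J/(32L)\ge0$. Now (7) gives both $\Phi\le4$ and $\sum_J\xi_J\le64L\Lambda/\theta=O(L^2\Lambda)$. The epoch makes $2\sum_J\xi_J$ edits. $\square$

**Generalization Performance.** We use Breiman's margin bound, in the form stated in [14].

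**Theorem 4** ([3])**.** *Let $\mathcal H$ have VC-dimension at most $d$ and let $m\ge2d$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every convex combination $g$ of hypotheses in $\mathcal H$ with $c(x)g(x)\ge\gamma$ for all $x\in S$ satisfies (1).*

Applying this to the output of Algorithm 1 completes the proof of Theorem 1.

## 3 Impossibility of Further Speed-Ups

We now prove Theorem 2, treating the three parts together. Throughout, $a$ is sufficiently small, so $d$ is large and $\gamma$ is small. In part 3 we may assume $1\le B\le1/\gamma$, as larger $B$ is covered by part 1.

**Basic Setup.** As in [14], we let $\mathcal D$ be uniform over a domain $\mathcal X$ of $2m$ points, and we draw $c$ uniformly at random. We will also draw $\mathcal W$ at random, in such a way that every outcome is a legal instance. The expected error of $\mathcal A$ over the random instance is then at most $\varepsilon$.

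Following [14, 16], we separate queries according to whether a random hypothesis has a fair chance of answering them. For $k>0$, define the norm

$$\|w\|_*=\min\big\{\|w'\|_1+\sqrt k\,\|w''\|_2\ :\ w=w'+w''\big\}.$$

**Theorem 5** (Montgomery-Smith [17])**.** *There is a universal constant $C\ge1$ such that for every $k>0$, every real vector $w$ and independent uniform signs $\sigma_x$,*

$$\Pr\Big[\sum_xw(x)\sigma_x\ge\|w\|_*/C\Big]\ge e^{-Ck}/C.$$

Set $k=d/(10C)$, $\alpha=2C\gamma$ and $\rho=k/(16\alpha^2)$. We have $2\gamma\le\alpha\le1/16$. A multiset $T$ is *well-spread* if $\|T\|_*<\alpha|T|$, and *concentrated* otherwise. We need three facts.

**(F1)** If $0\le T\le T'$ pointwise, then $\|T\|_*\le\|T'\|_*$. To see this, scale down both parts of an optimal decomposition of $T'$ coordinate by coordinate.

**(F2)** If $T$ is well-spread and $|Z|\le\rho$, then $T(Z)<|T|/4$. Indeed, an optimal decomposition gives

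$$T(Z)\le\|w'\|_1+\sqrt\rho\,\|w''\|_2\le\|T\|_*/(4\alpha).$$

In particular, $T$ has more than $\rho$ distinct examples, so $|T|>\rho$.

**(F3)** Let $\zeta_x\in[-1,1]$ be independent with means at least $\beta$. Then for a fixed $T$, it holds except with probability $e^{-2k}$ that

$$\sum_xT(x)\zeta_x\ge\beta|T|-2\|T\|_*.$$

Indeed, the part of the sum coming from $w'$ deviates from its mean by at most $2\|w'\|_1$. By Hoeffding's inequality, the part coming from $w''$ falls more than $2\sqrt k\|w''\|_2$ below its mean with probability at most $e^{-2k}$.

**Hard Weak Learner Distribution.** We divide the $p$ steps into $P=\lceil p/\ell\rceil$ phases of $\ell$ steps, the last possibly shorter. Phase $i$ has a set of hypotheses $\mathcal H_i$, drawn in one of two ways.

* *Nested sets* [14]. Let $X_0=\mathcal X$, and obtain $X_i$ from $X_{i-1}$ by removing each point independently with probability $\beta$. The set $\mathcal H_i$ consists of the two hypotheses that equal $c$ outside $X_i$ and are constantly $1$, respectively $-1$, on $X_i$.
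* *Coins* [16]. The set $\mathcal H_i$ consists of one hypothesis, which agrees with $c$ on each point independently with probability $(1+\beta)/2$.

The choices for the three parts are below. The parameter $\lambda$ measures how quickly labels are revealed. In all cases $\ell\ge1$ and $\lambda\le1/2$.

| Part | Construction | $\beta$ | $\lambda$ | $\ell$ | $\ell/\lambda$ |
|---|---|---|---|---|---|
| 1 | nested sets | $1/2$ | $\beta$ | $\lfloor\rho/2\rfloor$ | $\Omega(d\gamma^{-2})$ |
| 2 | nested sets | $4\alpha$ | $\beta$ | $\lfloor\rho/2\rfloor$ | $\Omega(d\gamma^{-3})$ |
| 3 | coins | $5\alpha$ | $\beta^2$ | $\lfloor\alpha\rho/(2B)\rfloor$ | $\Omega(d\gamma^{-3}/B)$ |

For each step $s$, we also draw a list $\mathcal R_s$ of $\lfloor2^{d/2}\rfloor$ independent, uniformly random hypotheses.

On a concentrated query, $\mathcal W$ returns the first valid hypothesis in $\mathcal R_1,\dots,\mathcal R_p$. On a well-spread query, it returns the first valid hypothesis in $\mathcal H_1,\dots,\mathcal H_P$. If it finds none, it returns $c$. This is always a $\gamma$-weak learner. It uses at most $p2^{d/2}+2P+1\le2^d$ hypotheses, so the VC-dimension is at most $d$.

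**Intuition.** The replies to concentrated queries say nothing about labels outside $S$. A well-spread query has little weight on any small set, so a few permitted edits cannot substantially change how $\mathcal H_i$ performs on it. It therefore takes a whole phase to construct a well-spread query that $\mathcal H_i$ cannot answer. Learning the labels requires about $\lambda^{-1}\ln(1/\varepsilon)$ of the sets $\mathcal H_i$.

**Formal Proof.** Define the *restricted run* of $\mathcal A$ as follows. At a step $s$ in phase $i$, the weak learner searches only $\mathcal R_1,\dots,\mathcal R_s$ on a concentrated query, and only $\mathcal H_1,\dots,\mathcal H_i$ on a well-spread query. If a search finds no valid hypothesis, the run *fails*, stops, and outputs the constant hypothesis 1. Unless it fails, the restricted run is identical to the real run.

**Lemma 3.** *The restricted run has expected error at least $(1-\lambda)^P/8$.*

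**Lemma 4.** *The restricted run fails with probability at most $3pte^{-k}$.*

These lemmas imply Theorem 2. For small $a$ we have $3pte^{-k}\le e^{-ad}\le\varepsilon$. The real run has expected error at most $\varepsilon$, so $(1-\lambda)^P/8\le2\varepsilon$. As $1-\lambda\ge e^{-2\lambda}$, we get

$$P\ge\frac{\ln(1/(16\varepsilon))}{2\lambda}\ge2.$$

Hence $p>(P-1)\ell\ge P\ell/2=\Omega((\ell/\lambda)\ln(1/\varepsilon))$, and the last column of the table gives the three bounds.

*Proof of Lemma 3.* Validity can be checked from $c(S)$. The output of the restricted run is therefore a function of $S$, $c(S)$, the random bits of $\mathcal A$, the lists $\mathcal R_s$ and the sets $\mathcal H_i$.

Condition on $S$ and fix one of the at least $m$ points $x\notin S$. Let $b$ be the vector of predictions of $\mathcal H_1,\dots,\mathcal H_P$ at $x$. All the other inputs of the run are independent of $(c(x),b)$. It thus suffices to show that every rule for predicting $c(x)$ from $b$ errs with probability at least $(1-\lambda)^P/4$.

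For nested sets, the event $x\in X_P$ has probability $(1-\beta)^P$ and is independent of $c(x)$. On this event $b$ is a fixed vector, so the rule errs with conditional probability $1/2$.

For coins, let $\pi_+$ and $\pi_-$ be the distributions of $b$ under the two labels. The best rule errs with probability $\frac12\sum_b\min\{\pi_+(b),\pi_-(b)\}$. Since $\sum_b\max\{\pi_+(b),\pi_-(b)\}\le2$, the Cauchy–Schwarz inequality shows that this is at least

$$\frac14\Big(\sum_b\sqrt{\pi_+(b)\pi_-(b)}\Big)^2=\frac{(1-\beta^2)^P}4.\qquad\square$$

We prove Lemma 4 by considering the two types of queries separately.

**Well-Spread Queries.** Fix a phase $i$. Condition on $c$, $S$, the random bits of $\mathcal A$, all lists $\mathcal R_s$, and $\mathcal H_1,\dots,\mathcal H_{i-1}$. This determines the restricted run up to the start of the phase. Every multiset queried in the phase is obtained by at most $\ell$ permitted edits from one of $t+1$ fixed multisets, namely the $t$ held at the start and the empty one.

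Let $T$ be one of these. Let $\mathcal N$ be the family of all well-spread multisets reachable from $T$ by at most $\ell$ permitted edits. We claim that, except with probability $e^{-2k}$, the set $\mathcal H_i$ contains a valid hypothesis for *every* $T'\in\mathcal N$. We may assume that $\mathcal N$ is nonempty, and we fix some $T^\circ\in\mathcal N$ before drawing $\mathcal H_i$.

For nested sets, the average of $\sum_xT'(x)c(x)h(x)$ over the two $h\in\mathcal H_i$ is $T'(\mathcal X\setminus X_i)$. So it suffices to show $T'(\mathcal X\setminus X_i)\ge\alpha|T'|$. We will apply (F3) to the indicators of $x\notin X_i$, which are conditionally independent with means at least $\beta$.

*Part 1.* By (F3), except with probability $e^{-2k}$, we have $T^\circ(\mathcal X\setminus X_i)\ge(1/2-2\alpha)|T^\circ|$. Any $T'\in\mathcal N$ agrees with $T^\circ$ outside a set $Z$ of at most $2\ell\le\rho$ points. By (F2), $T^\circ(Z)\le|T^\circ|/4$ and $|T^\circ|\ge T'(\mathcal X\setminus Z)\ge\frac34|T'|$. Therefore

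$$T'(\mathcal X\setminus X_i)\ge\Big(\frac14-2\alpha\Big)|T^\circ|\ge\frac3{32}|T'|\ge\alpha|T'|.$$

*Part 2.* Here we apply (F3) to $T$ itself. Except with probability $e^{-2k}$, we have $T(\mathcal X\setminus X_i)\ge4\alpha|T|-2\|T\|_*$. Any $T'\in\mathcal N$ satisfies $T'\ge T$ and differs from $T$ on at most $\rho$ points. Then (F1) gives $\|T\|_*\le\alpha|T'|$, and (F2) gives $|T|\ge\frac34|T'|$. Therefore

$$T'(\mathcal X\setminus X_i)\ge T(\mathcal X\setminus X_i)\ge3\alpha|T'|-2\alpha|T'|=\alpha|T'|.$$

*Part 3.* Let $h$ be the hypothesis in $\mathcal H_i$, and apply (F3) to $T^\circ$ with $\zeta_x=c(x)h(x)$. Except with probability $e^{-2k}$, we have $\sum_xT^\circ(x)c(x)h(x)\ge3\alpha|T^\circ|$. By (F2), any $T'\in\mathcal N$ has $\|T'-T^\circ\|_1\le2\ell B\le\alpha\rho\le\alpha|T^\circ|$. In particular $|T'|\le2|T^\circ|$, and

$$\sum_xT'(x)c(x)h(x)\ge2\alpha|T^\circ|\ge\alpha|T'|\ge2\gamma|T'|.$$

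This proves the claim in all three parts.

**Concentrated Queries.** In the restricted run, the concept and the queries of step $s$ are independent of $\mathcal R_s$. If such a query $T$ is concentrated, then $\|T\|_*/C\ge2\gamma|T|$. By Theorem 5, each member of $\mathcal R_s$ is valid for $T$ with probability at least $e^{-d/10}/C$. The probability that none is valid is at most

$$\exp\big(-\lfloor2^{d/2}\rfloor e^{-d/10}/C\big)\le e^{-k}.$$

**Summary.** A union bound shows that the restricted run fails with probability at most $P(t+1)e^{-2k}+pte^{-k}\le3pte^{-k}$. This proves Lemma 4 and completes the proof of Theorem 2.

## 4 Conclusion

The calls that a boosting algorithm makes to its weak learner must be sequential, but they can be nearly identical. We showed that $\tilde\Theta(d\gamma^{-2})$ edits are necessary and sufficient in total, and that losing either weights or deletions costs a factor $\gamma^{-1}$.

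Our bounds are tight only up to logarithmic factors, and the lower bounds say nothing when $d$ is much smaller than $\ln(1/\gamma)$. It would be interesting to know whether some factor $\ln(1/\gamma)$ is unavoidable, which would suggest that the many scales of our algorithm are inherent. We also leave open whether the approach helps in practice with warm-started learners such as trees and neural networks.

## References

[1] J. Alafate and Y. Freund. Faster boosting with smaller memory. *NeurIPS*, 2019.

[2] A. Beygelzimer, S. Kale, and H. Luo. Optimal and adaptive algorithms for online boosting. *ICML*, 2015.

[3] L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 1999.

[4] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[5] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

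[6] A. da Cunha, M. M. Høgsgaard, and K. G. Larsen. Optimal parallelization of boosting. *NeurIPS*, 2024.

[7] A. da Cunha, K. G. Larsen, and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. *ALT*, 2025.

[8] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[9] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[10] U. Ghai and K. Singh. Sample-efficient agnostic boosting. *NeurIPS*, 2024.

[11] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[12] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

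[14] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024. arXiv:2301.09627.

[15] P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.

[16] X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. *SODA*, 2024.

[17] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

[18] V. Vovk. Continuous-time trading and the emergence of probability. *Finance and Stochastics*, 2012.

## A Boosting with Unit Insertions

*Proof of Theorem 3.* In this proof, let

$$R=\lceil1/\gamma\rceil,\qquad K=\lceil8\gamma^{-1}\ln m\rceil,\qquad n=80\gamma^{-2}\ln\big(2K(R+1)(m+1)^d/\delta\big).$$

The algorithm keeps real weights $w(x)$, initially equal, and runs for $K$ epochs of $R$ iterations.

At the start of an epoch, it rescales $w$ to have total weight $|w|=n$, empties $T$, and inserts $\mathrm{Poisson}(w(x))$ copies of every $x$. In each iteration it queries $\mathcal W$ with $T$. Then, for every $x$ that the reply misclassifies, it inserts $\mathrm{Poisson}(\gamma w(x))$ further copies and multiplies $w(x)$ by $1+\gamma$. The output $g$ is the average of all replies. Within an epoch, we have $n\le|w|\le(1+\gamma)^Rn\le5n$.

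Fix a function $\psi:S\to[-1,1]$ and let $\theta=\gamma/20$. Conditioned on the past, the increments of $T$ are independent Poisson variables whose means are the increments of $w$. Since $e^u-1-u\le u^2$ for $|u|\le1$, the process

$$\exp\Big(\theta\sum_x\big(T(x)-w(x)\big)\psi(x)-\theta^2|w|\Big)$$

is a supermartingale within an epoch, with initial expectation at most 1. So after the initial insertions, and after any fixed iteration,

$$\Pr\Big[\sum_x\big(T(x)-w(x)\big)\psi(x)\ge\gamma n/2\Big]\le e^{-\theta\gamma n/2+5\theta^2n}=e^{-\gamma^2n/80}.$$

Take a union bound over these $K(R+1)$ moments, over $\psi=1$, and over the at most $(m+1)^d$ functions $\psi=(ch-2\gamma)/2$ on $S$ with $h\in\mathcal H$. With probability at least $1-\delta$, none of these events occurs. Assume so from now on.

The case $\psi=1$ gives $|T|\le6n$. The algorithm therefore takes at most $K(6n+R)=\tilde O(d\gamma^{-3})$ steps, and we abort if it exceeds this bound.

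For a returned hypothesis $h$, validity and $|w|\ge n$ give $\sum_xw(x)c(x)h(x)\ge\gamma|w|$. Each iteration thus multiplies $|w|$ by at most $1+\gamma(1-\gamma)/2$. Ignore the rescalings and start from unit weights. After $N=KR\ge8\gamma^{-2}\ln m$ iterations, the total weight is at most $m\exp(N\gamma(1-\gamma)/2)$. An example misclassified by a fraction $f$ of the replies has weight $(1+\gamma)^{fN}\ge\exp(fN\gamma(1-\gamma/2))$. Comparing the two gives

$$f\Big(1-\frac\gamma2\Big)\le\frac{1-\gamma}2+\frac\gamma8\le\frac12\Big(1-\frac\gamma2\Big)\Big(1-\frac\gamma4\Big).$$

The margin of the example is therefore $1-2f\ge\gamma/4$. $\square$
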